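\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,mathtools,cite}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}_{\mathcal{C}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Local Linear Convergence of Projected Gradient Descent for Unit-Modulus Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
Projected gradient descent (PGD) is a standard solver for the unit-modulus least squares (UMLS) problem. Vu, Raich, and Fu proved that it converges linearly near a non-degenerate local minimum, with an explicit rate and an explicit region of convergence. Their proof expands the projection and follows the remainders through a series of vector recursions. This manuscript gives a short, self-contained proof in which the projection is never expanded. One iteration is controlled by the fact that a chord of the unit circle is no longer than the tangent of its acute central angle, and the iterations are combined by Bernoulli's inequality. The argument gives the same rate on a strictly larger region. We also show that the error bound printed in the original theorem omits a constant factor that appears in its proof, and we determine exactly when this factor can be omitted.
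\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{iven} $\bm\Phi\in\mathbb{C}^{M\times N}$ and $\bm h\in\mathbb{C}^M$, the unit-modulus least squares (UMLS) problem is
\begin{align}\label{prob:complex}
\min_{\bm w\in\mathbb{C}^N}\ \frac12\norm{\bm\Phi\bm w-\bm h}^2
\quad\text{s.t.}\quad \abs{w_1}=\dots=\abs{w_N}=1 .
\end{align}
It models design and estimation tasks in which only phases are free, such as phase-only beamforming. Tranter \textit{et al.} \cite{tranter} proposed solving it by projected gradient descent (PGD) and gave a global sublinear guarantee. Vu, Raich, and Fu \cite{vrf} then explained the faster convergence seen in practice. Their main theorem states that, in an explicit ball around a non-degenerate local minimum, the error decays geometrically at a rate given by the spectral radius of an $N\times N$ matrix.

Our aim is to prove that theorem more simply. The projection changes the modulus of each coordinate and leaves its phase alone. The tangent of each new phase error is therefore an exact ratio of two affine functions of the old error. Bounding the numerator and the denominator leads directly to a scalar recursion, which we solve by a telescoping product. Beyond plane geometry, we use only the spectral theorem and Bernoulli's inequality. The region of convergence comes out larger than in \cite{vrf}, and the error bound holds on all of it.

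One point about the statement needs care. The bound printed in Theorem~1 of \cite{vrf} lacks a factor, denoted by $\sqrt\kappa$ below, that is present in Lemma~9 of \cite{vrf}, where the proof of the theorem ends.\footnote{All references to \cite{vrf} are to its arXiv version. The two bounds are its equations (21) and (27).} Without this factor the bound is false in general. We prove the bound with the factor in every instance, and the printed bound in every instance in which it is true.

Section~\ref{sec:ps} sets up the problem and the algorithm, and Section~\ref{sec:prel} reviews earlier proofs and the ideas we take from them. Section~\ref{sec:analysis} states and proves the theorem. Section~\ref{sec:sharp} deals with the factor $\sqrt\kappa$, and Section~\ref{sec:conc} concludes.

\section{Problem Statement}
\label{sec:ps}

This section fixes the notation and recalls the setting of \cite{vrf}.

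\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_2$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $\otimes$ for the Kronecker product. The relation $\bm X\succ\bm 0$ means that $\bm X$ is symmetric positive definite. For $\bm u\in\R^{2N}$, the bold symbol $\bm u_i=[u_{2i-1},u_{2i}]^\top$ denotes the $i$th coordinate pair of $\bm u$.

\subsection{Real-valued Formulation}

Identifying $w_i\in\mathbb{C}$ with a pair $\bm x_i\in\R^2$ turns (\ref{prob:complex}) into
\begin{align}\label{prob:real}
\min_{\bm x\in\Cc}\ \frac12\norm{\bm A\bm x-\bm b}^2 ,
\end{align}
where $\Cc=\{\bm x\in\R^{2N}:\norm{\bm x_i}=1\text{ for all }i\}$, and $\bm A\in\R^{2M\times2N}$ and $\bm b\in\R^{2M}$ are the real forms of $\bm\Phi$ and $\bm h$. Our analysis allows arbitrary real $\bm A$ and $\bm b$.

\subsection{Projected Gradient Descent for UMLS}

The projection $\Pc$ divides each non-zero pair by its length and sends a zero pair to $[1,0]^\top$. PGD with step size $\eta>0$ is the iteration
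\begin{align}\label{equ:pgd}
\bm x^{(k+1)}=\Pc\bigl(\bm x^{(k)}-\eta\bm A^\top(\bm A\bm x^{(k)}-\bm b)\bigr).
\end{align}

\section{Preliminaries}
\label{sec:prel}

This section describes the closest earlier work. None of its results is assumed in our proofs.

\subsection{Existing Proofs of Local Linear Convergence}

The classical linearization argument for fixed-point iterations \cite{polyak} gives any rate above the spectral radius of the Jacobian, on an unspecified neighborhood. Vu and Raich \cite{vr-pgd} reached the spectral radius itself, with an explicit region, for PGD on general constraint sets. Their theorem takes as input quadratic remainder bounds for the projection at two points. It rests on their study \cite{vr-scalar} of the recursion $a_{k+1}=\rho a_k+qa_k^2$, which bounds the number of iterations on the whole region of convergence in terms of exponential integrals.

The proof for UMLS in \cite{vrf} follows the same plan, and we know of no simpler one. It imports a remainder bound for the sphere from \cite{vr-pgd}, extends it to $\Cc$, and applies it to both the gradient step and the current iterate. It then merges the two expansions, changes basis in the linear part and the remainder, and compares the resulting norms with an auxiliary scalar sequence. Table~\ref{tbl:compare} contrasts this with the present proof.

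\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Vu, Raich, and Fu} \cite{vrf} & \textbf{This work}\\ \hline
Supporting statements & Proposition 1, Lemmas 3 and 5--14 & Lemmas \ref{lem:norm}--\ref{lem:scalar}\\ \hline
Treatment of the projection & two expansions, remainder bound from \cite{vr-pgd} & chord $\le$ arc $\le$ tangent\\ \hline
Scalar recursion & auxiliary sequence and comparison lemma & one telescoping product\\ \hline
Radius of convergence & $c_0$ & $R=\frac43(c_\eta+1)\sqrt\kappa\,c_0$\\ \hline
Radius for the bound with rate $\rho>0$ & $\rho c_0$ & $R$\\ \hline
\end{tabular}
\caption{The two proofs and their conclusions. The constants are defined in Section~\ref{sec:analysis}.}
\label{tbl:compare}
\end{table*}

We keep several ideas from \cite{vrf} and prove them again where they are needed. These are the argument that $\eta\gamma_i<1$ (its Lemma~5), the rescaling of the gradient step (Lemma~6), the observation that a feasible error is nearly tangent (Lemma~7), and the diagonal weights and reduction to a quadratic scalar recursion (Lemma~9).

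\subsection{Power Iterations}

Following the tangent of an error angle is a classical way to analyze the power method \cite{parlett}. We apply it to each of the $N$ circles separately. For the generalized power method in phase synchronization, Zhong and Boumal \cite{zb} also control entrywise normalization without expanding it, using a Lipschitz bound that holds when the moduli stay away from zero. A Lipschitz bound counts both the radial and the tangential part of a perturbation. In the tangent, the radial part enters only the denominator, which is why we obtain the rate of \cite{vrf}.

\section{Convergence Analysis}
\label{sec:analysis}

We first define the quantities attached to a solution and record two identities for the algorithm. The theorem and its proof follow.

\subsection{Solution Properties}

A point $\bm x^*\in\Cc$ is \textbf{stationary}, with Lagrange multiplier $\bm\gamma\in\R^N$, if
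\begin{align}\label{equ:kkt}
\bm A^\top(\bm A\bm x^*-\bm b)=(\diag(\bm\gamma)\otimes\bm I_2)\bm x^* .
\end{align}
Let $\bm v_i=[-x^*_{2i},x^*_{2i-1}]^\top$, so that $(\bm x_i^*,\bm v_i)$ is an orthonormal basis of $\R^2$. Let $\bm Z\in\R^{2N\times N}$ be block diagonal with blocks $\bm v_1,\dots,\bm v_N$. Thus $\bm Z^\top\bm Z=\bm I_N$, and the $i$th entry of $\bm Z^\top\bm u$ is $\bm v_i^\top\bm u_i$. The \textbf{reduced Riemannian Hessian} at $\bm x^*$ is
\begin{align*}
\bm H=\bm Z^\top\bm A^\top\bm A\bm Z-\diag(\bm\gamma).
\end{align*}

\subsection{Algorithm Properties}

Put $\omega_i=1-\eta\gamma_i$ and $\bm\Omega=\diag(\omega_1,\dots,\omega_N)$. When $\bm\Omega$ is invertible, define
\begin{align*}
\bm M_\eta&=\bm I_N-\eta\bm\Omega^{-1}\bm H,\\
\bm B&=(\bm\Omega^{-1}\otimes\bm I_2)(\bm I_{2N}-\eta\bm A^\top\bm A),
\qquad c_\eta=\norm{\bm B}_2 .
\end{align*}
By (\ref{equ:kkt}), the gradient step from $\bm x=\bm x^*+\bm\delta$ is
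\begin{align}\label{equ:step}
\bm x-\eta\bm A^\top(\bm A\bm x-\bm b)=(\bm\Omega\otimes\bm I_2)(\bm x^*+\bm B\bm\delta).
\end{align}
Since $\bm Z$ is block diagonal, we also have
\begin{align}\label{equ:ZBZ}
\bm Z^\top\bm B\bm Z=\bm\Omega^{-1}(\bm I_N-\eta\bm Z^\top\bm A^\top\bm A\bm Z)=\bm M_\eta .
\end{align}

\subsection{Main Result}

\begin{theorem}\label{theo:main}
Let $\bm x^*$ be a stationary point of (\ref{prob:real}) and let $\eta>0$. Suppose that
\begin{itemize}
\item[] (C1) $\bm H\succ\bm 0$,
\item[] (C2) $\eta\gamma_i\ne1$ for every $i$, and
\item[] (C3) $\rho\triangleq\rho(\bm M_\eta)<1$.
\end{itemize}
Then every $\omega_i$ is positive. Put $\kappa=\max_i\omega_i/\min_i\omega_i$ and\footnote{If $c_\eta=0$, both radii are read as $+\infty$. In that case (\ref{equ:step}) and $\omega_i>0$ give $\bm x^{(1)}=\bm x^*$ from any starting point, and $\rho=0$ by (\ref{equ:ZBZ}). We therefore assume $c_\eta>0$.}
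\begin{align}\label{equ:radii}
c_0=\frac{1-\rho}{2c_\eta(c_\eta+1)\kappa},\qquad
R=\frac{2(1-\rho)}{3c_\eta\sqrt\kappa}>c_0 .
\end{align}
For $\bm x^{(0)}\in\Cc$, the errors $e_k=\norm{\bm x^{(k)}-\bm x^*}$ of the iteration (\ref{equ:pgd}) have the following properties.
\begin{itemize}
\item[(i)] If $e_0<R$, and in particular if $e_0<c_0$, then $e_k\to0$. If also $\rho>0$, then for all $k\ge0$,
\begin{align}\label{equ:strong}
e_k\le\sqrt\kappa\,\Bigl(1-\frac{e_0}{R}\Bigr)^{-1/\rho}\rho^k e_0 .
\end{align}
\item[(ii)] If $0<e_0<\rho c_0$, then for all $k\ge0$,
\begin{align}\label{equ:original}
\frac{e_k}{e_0}<\sqrt\kappa\,\Bigl(1-\frac{e_0}{\rho c_0}\Bigr)^{-1}\rho^k .
\end{align}
\item[(iii)] If $\norm{\bm M_\eta}_2=\rho$, then (\ref{equ:strong}) and (\ref{equ:original}) hold without the leading factor $\sqrt\kappa$.
\end{itemize}
\end{theorem}

\noindent The hypotheses, the rate, and the constant $c_0$ are exactly those of \cite{vrf}. Parts (i) and (ii) contain its Theorem~1 in the form given by its Lemma~9. Part (iii) gives the bound as printed in that theorem. Section~\ref{sec:sharp} shows that the printed bound fails whenever (iii) does not apply.

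\subsection{Proof of Theorem~\ref{theo:main}}

The proof has three steps: choosing a norm, bounding one iteration, and solving a scalar recursion. Each is a lemma with a short proof in the appendix. Conditions (C1)--(C3) are assumed throughout.

\begin{lemma}\label{lem:norm}
Every $\omega_i$ is positive. Let $p_i=\omega_i/\min_j\omega_j\in[1,\kappa]$, and define norms on $\R^N$ and $\R^{2N}$ by
\begin{align*}
\norm{\bm z}_*^2=\sum_{i=1}^N p_iz_i^2,\qquad
\norm{\bm u}_*^2=\sum_{i=1}^N p_i\norm{\bm u_i}^2 .
\end{align*}
Then, for all $\bm z\in\R^N$ and $\bm u\in\R^{2N}$,
\begin{align}\label{equ:norms}
\norm{\bm M_\eta\bm z}_*\le\rho\norm{\bm z}_*,\qquad
\norm{\bm B\bm u}_*\le c_\eta\norm{\bm u}_* .
\end{align}
\end{lemma}

\noindent See Appendix~\ref{app:norm}. Write $r_k=\norm{\bm x^{(k)}-\bm x^*}_*$, so that $e_k\le r_k\le\sqrt\kappa\,e_k$. The next lemma, proved in Appendix~\ref{app:step}, is the main step.

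\begin{lemma}\label{lem:step}
If $c_\eta r_k<1$, then
\begin{align*}
r_{k+1}\le\frac{\rho r_k+c_\eta r_k^2/2}{1-c_\eta r_k}.
\end{align*}
\end{lemma}

\noindent The last lemma, proved in Appendix~\ref{app:scalar}, concerns real sequences only.

\begin{lemma}\label{lem:scalar}
Let $0\le\rho<1$. Let $t_0,t_1,\dots$ be non-negative, with $t_0<1$ and
\begin{align}\label{equ:rec}
t_{k+1}\le t_k(\rho+\epsilon_k),\qquad \epsilon_k\triangleq(1-\rho)t_k ,
\end{align}
whenever $t_k<1$. Then $t_k\to0$. If $\rho>0$, then $t_k\le(1-t_0)^{-1/\rho}\rho^kt_0$ for all $k\ge0$.
\end{lemma}

To prove the theorem, take $t_k=3c_\eta r_k/(2(1-\rho))$. If $e_0<R$, then $t_0\le e_0/R<1$. Whenever $t_k<1$, we have $\rho+\epsilon_k<1$ and $c_\eta r_k=2\epsilon_k/3<1$, so Lemma~\ref{lem:step} gives
\begin{align*}
t_{k+1}\le t_k\,\frac{\rho+\epsilon_k/3}{1-2\epsilon_k/3}\le t_k(\rho+\epsilon_k).
\end{align*}
The second inequality holds because $(\rho+\epsilon_k)(1-2\epsilon_k/3)\ge\rho+\epsilon_k-2\epsilon_k/3$. By Lemma~\ref{lem:scalar}, $r_k\to0$ and, for $\rho>0$,
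\begin{align}\label{equ:weighted}
r_k\le(1-e_0/R)^{-1/\rho}\rho^kr_0 .
\end{align}
Since $e_k\le r_k$ and $r_0\le\sqrt\kappa\,e_0$, this proves (i).

Part (ii) follows from (i), because for $0<e_0<\rho c_0$ Bernoulli's inequality gives
\begin{align*}
\Bigl(1-\frac{e_0}{R}\Bigr)^{1/\rho}\ge1-\frac{e_0}{\rho R}>1-\frac{e_0}{\rho c_0}>0 .
\end{align*}

Finally, the proof of Lemma~\ref{lem:step} uses only two properties of the weights: $p_i\ge1$ and (\ref{equ:norms}). If $\norm{\bm M_\eta}_2=\rho$, the weights $p_i=1$ have both. The argument above then applies with $r_k=e_k$, which proves (iii).\hfill$\square$

\section{Sharpness of the Leading Factor}
\label{sec:sharp}

This section is not needed for the proof of Theorem~\ref{theo:main}. It shows that the condition in part (iii) is necessary.

\begin{proposition}\label{prop:sharp}
Assume (C1)--(C3). As $\bm x^{(0)}$ tends to $\bm x^*$ in $\Cc\setminus\{\bm x^*\}$,
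\begin{align}\label{equ:limsup}
\limsup\ e_1/e_0\ge\norm{\bm M_\eta}_2 .
\end{align}
Consequently, if $\norm{\bm M_\eta}_2\ne\rho$, then Theorem~\ref{theo:main}(ii) without the factor $\sqrt\kappa$ is false, whichever positive constant is used as $c_0$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:sharp}. This situation already occurs for $N=2$. In (\ref{prob:complex}), take
\begin{align*}
\bm\Phi=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
\bm h=\begin{bmatrix}-2\\13\end{bmatrix},\quad
\bm w^*=\begin{bmatrix}1\\1\end{bmatrix},\quad \eta=\frac15 .
\end{align*}
Since $\bm\Phi^\top(\bm\Phi\bm w^*-\bm h)=[0,-15]^\top$, the point is stationary with $\bm\gamma=[0,-15]^\top$. Hence $\bm\Omega=\diag(1,4)$ and
\begin{align*}
\bm H=\begin{bmatrix}5&4\\4&20\end{bmatrix},\qquad
\bm M_\eta=-\frac15\begin{bmatrix}0&4\\1&0\end{bmatrix}.
\end{align*}
Conditions (C1)--(C3) hold with $\rho=2/5$ and $\kappa=4$, while $\norm{\bm M_\eta}_2=4/5=\sqrt\kappa\,\rho$. By (\ref{equ:limsup}), no smaller number can replace the factor $\sqrt\kappa=2$ in (\ref{equ:original}) for this instance.

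\section{Conclusion and Future Work}
\label{sec:conc}

We proved the local linear convergence theorem of \cite{vrf} from an exact formula for the phase error after one PGD step. The proof needs no expansion of the projection, and it enlarges the guaranteed radius by the factor $\frac43(c_\eta+1)\sqrt\kappa$. We also showed that the leading factor $\sqrt\kappa$ in the error bound can be dropped exactly when $\norm{\bm M_\eta}_2=\rho(\bm M_\eta)$.

We do not claim that $R$ is optimal. Lemma~\ref{lem:step} twice bounds a single coordinate pair by the norm of the whole vector, so entrywise estimates may give a larger region when the error is spread over many coordinates.

\appendices

\section{Proof of Lemma~\ref{lem:norm}}
\label{app:norm}

By (C1) and (C2), $\bm M_\eta$ is similar to the symmetric matrix $\bm I_N-\eta\bm H^{1/2}\bm\Omega^{-1}\bm H^{1/2}$, whose eigenvalues are less than $1$ by (C3). Hence $\bm H^{1/2}\bm\Omega^{-1}\bm H^{1/2}\succ\bm 0$, and so $\bm\Omega\succ\bm 0$.

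The matrices $\bm\Omega\bm M_\eta=\bm\Omega-\eta\bm H$ and $(\bm\Omega\otimes\bm I_2)\bm B=\bm I_{2N}-\eta\bm A^\top\bm A$ are symmetric. Thus $\bm M_\eta$ and $\bm B$ are self-adjoint for the inner products that define $\norm{\cdot}_*$. Their operator norms are therefore their spectral radii, $\rho$ and $\rho(\bm B)\le\norm{\bm B}_2=c_\eta$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}

Write $\bm\delta=\bm x^{(k)}-\bm x^*$, $r=r_k$, and $\bm u=\bm B\bm\delta$. Then $\norm{\bm u_i}\le\norm{\bm u}_*\le c_\eta r<1$. By (\ref{equ:step}) and $\omega_i>0$, the pair $\bm x_i^{(k+1)}$ is the unit vector in the direction of $\bm x_i^*+\bm u_i$. In the basis $(\bm x_i^*,\bm v_i)$, this direction has polar angle $\theta_i\in(-\pi/2,\pi/2)$ given by
\begin{align}\label{equ:tan}
\tan\theta_i=\frac{\bm v_i^\top\bm u_i}{1+(\bm x_i^*)^\top\bm u_i}.
\end{align}
Comparing chord, arc, and tangent, we get
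\begin{align*}
\norm{\bm x_i^{(k+1)}-\bm x_i^*}\le\abs{\theta_i}\le\abs{\tan\theta_i}
\le\frac{\abs{\bm v_i^\top\bm u_i}}{1-c_\eta r}.
\end{align*}
Hence $r_{k+1}\le\norm{\bm Z^\top\bm B\bm\delta}_*/(1-c_\eta r)$.

To bound the numerator, note that $\norm{\bm x_i^*+\bm\delta_i}=1$ gives $(\bm x_i^*)^\top\bm\delta_i=-\norm{\bm\delta_i}^2/2$. Therefore
\begin{align*}
\bm\delta=\bm Z\bm z+\bm n,\qquad z_i=\bm v_i^\top\bm\delta_i,\quad
\bm n_i=-\tfrac12\norm{\bm\delta_i}^2\bm x_i^* .
\end{align*}
Since $\abs{z_i}\le\norm{\bm\delta_i}\le r$, we have $\norm{\bm z}_*\le r$ and $\norm{\bm n}_*\le r^2/2$. The map $\bm Z^\top$ does not increase $\norm{\cdot}_*$, as each $\bm v_i$ is a unit vector. So (\ref{equ:ZBZ}) and (\ref{equ:norms}) yield
\begin{align*}
\norm{\bm Z^\top\bm B\bm\delta}_*\le\norm{\bm M_\eta\bm z}_*+\norm{\bm B\bm n}_*
\le\rho r+c_\eta r^2/2 ,
\end{align*}
as required.\hfill$\square$

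\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

Since $\rho+\epsilon_0<1$, induction gives $t_k\le(\rho+\epsilon_0)^kt_0<1$, so $t_k\to0$. Subtracting (\ref{equ:rec}) from $1$ and factoring gives $1-t_{k+1}\ge(1-t_k)(1+\epsilon_k)$. For $\rho>0$, Bernoulli's inequality $1+\epsilon_k/\rho\le(1+\epsilon_k)^{1/\rho}$ then turns (\ref{equ:rec}) into
\begin{align*}
t_{k+1}\le\rho t_k(1+\epsilon_k)^{1/\rho}
\le\rho t_k\Bigl(\frac{1-t_{k+1}}{1-t_k}\Bigr)^{1/\rho}.
\end{align*}
The last factor telescopes, and we obtain
\begin{align*}
t_k\le\rho^kt_0\Bigl(\frac{1-t_k}{1-t_0}\Bigr)^{1/\rho}\le(1-t_0)^{-1/\rho}\rho^kt_0
\end{align*}
for every $k\ge0$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Choose a unit vector $\bm z\in\R^N$ with $\norm{\bm M_\eta\bm z}=\norm{\bm M_\eta}_2$. For small $s>0$, let $\bm x_i^{(0)}=\cos(sz_i)\bm x_i^*+\sin(sz_i)\bm v_i$. Then $\bm x^{(0)}-\bm x^*=s\bm Z\bm z+O(s^2)$, so $e_0=s+O(s^2)$. By (\ref{equ:tan}) and (\ref{equ:ZBZ}), the angles after one step are $\theta_i=s(\bm M_\eta\bm z)_i+O(s^2)$. The corresponding chords have lengths $2\sin(\abs{\theta_i}/2)$, so $e_1/e_0\to\norm{\bm M_\eta}_2$ as $s\to0$. This proves (\ref{equ:limsup}).

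Now suppose that $\norm{\bm M_\eta}_2\ne\rho$, that is, $\norm{\bm M_\eta}_2>\rho$. Then $\bm M_\eta\ne\bm 0$, so $\rho>0$ by (\ref{equ:norms}). For any $c_0>0$, the points above satisfy $0<e_0<\rho c_0$ once $s$ is small. With $k=1$ and the factor $\sqrt\kappa$ removed, the right side of (\ref{equ:original}) tends to $\rho$ as $s\to0$, while the left side tends to $\norm{\bm M_\eta}_2>\rho$.\hfill$\square$

\end{document}
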